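# Information Content of the Stable States of a Random Hopfield Network

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The information contained in the set of stable states is determined for a Hopfield network of $N$ neurons with zero thresholds and symmetric weights that are independent standard Gaussians. The mean number of stable states is known to be of the order $2^{\alpha N}$, where $\alpha=0.2874\ldots$. It is proved that the Shannon entropy of the set of stable states is $(\alpha/2+o(1))N^3$ b. With probability tending to one, the stable states determine all the weights, up to a common scale factor, to $(\alpha+o(1))N$ binary places and no further. A suitable subset of at most $2N^2$ stable states attains this precision. A uniform random sample of $2^{\beta N}$ stable states, for fixed $0<\beta\le\alpha$, gives $(\beta+o(1))N$ places.**

## I. Introduction

THE AMOUNT of information in a Hopfield network [9] depends on what the observer is allowed to see. Abu-Mostafa and St. Jacques [1] showed that the state transitions of $N$ neurons distinguish $2^{\Theta(N^3)}$ networks, which gives a capacity of order $N^3$ b. They then turned to the stable states, which are what the memory retrieves, and found that no more than $N$ arbitrary vectors, or $N^2$ b, can be prescribed as stable. They also noted that there are, on average, exponentially many parasitic stable states.

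The first of these results measures information by the number of cases that can be told apart, but the second does not. If the stable states of a typical network are measured in the first way, how much information do they hold? They might be only a coarse summary of the weights, worth about $N^2$ b, or they might retain a fixed fraction of the whole capacity.

We answer this question for independent standard Gaussian weights and zero thresholds, that is, for the Sherrington–Kirkpatrick spin glass. Here the mean number of stable states grows as $2^{\alpha N}$ with $\alpha=0.2874\ldots$ [16], [6], [3]. We prove that the entropy of the set of stable states is
$$\left(\frac{\alpha}{2}+o(1)\right)N^3\approx0.1437\,N^3\ \text{b}.$$
The reason is that the stable states record about $\alpha N$ binary places of each of the roughly $N^2/2$ weights.

Kanter and Gotesdyner [12] asked whether spin systems with the same metastable states must have the same Hamiltonian. Kuva, Kinouchi, and Caticha [13] treated this as a learning problem. Both papers use the methods of statistical physics. Our Theorem 1 gives a rigorous answer for the Gaussian model, with the exact exponential rate. To our knowledge, neither this rate nor the entropy has been determined before. The refinements of the count in [1] by Baldi and Vershynin [4] concern the full transition behavior.

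For a single threshold function, $K$ independent Gaussian examples are known to determine the weight direction to within about $N/K$, up to logarithmic factors [10]. Our rates have the same form. The difficulty is that stable states depend on one another and on the weights they are to reveal.

Section II describes the model and gives two estimates on the number of stable states. Section III shows that barely stable states constrain each neuron's weights in every direction except that of rescaling. The precision of the weights is found in Section IV, and the entropy in Section V. The Appendix contains a second-moment calculation.

## II. The Random Hopfield Model

A state is a vector $u\in\{-1,+1\}^N$. Let $W$ be a real symmetric zero-diagonal matrix with rows $w_i$. Neuron $i$ is updated to $\operatorname{sgn}(w_i\cdot u)$; all thresholds are zero. The *margins* of $u$ are
$$h_i(u)=u_i\,(w_i\cdot u),\qquad h(u)=\min_i h_i(u).$$
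A state is stable if $h(u)>0$ and unstable if $h(u)<0$. The rule for ties plays no role. We write $S(W)$ for the set of stable states.

From now on, the $D=N(N-1)/2$ weights $w_{ij}$, $i<j$, are independent standard Gaussians. An event holds *with high probability* if its probability tends to one as $N\to\infty$. We always take $N$ sufficiently large, and constants in $O(\cdot)$ may depend on fixed parameters. We use $\log$ for base two, $\|\cdot\|$ for the Euclidean norm, and $\varphi,\Phi$ for the standard Gaussian density and distribution function. Put $\kappa=\ln N$. By a union bound, with high probability
$$N^{-3}\le|w_{ij}|\le\kappa\quad\text{and}\quad\|w_i\|^2\ge N/2\qquad\text{for all }i\ne j.\tag{1}$$

For $\gamma\ge0$ define
$$\alpha_\gamma=\frac1{\ln2}\max_x\left[\ln\bigl(2\Phi(x-\gamma)\bigr)-\frac{x^2}{2}\right],\qquad\alpha=\alpha_0=0.2874\ldots.$$
The first estimate is a version of the classical calculation of the mean [16], [3].

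*Lemma 1:*

(a) For fixed $\gamma\ge0$, the expected number of states with $h(u)\ge\gamma\sqrt N$ is $\Theta(2^{\alpha_\gamma N})$.

(b) For $0<\eta\le N^{-1/2}$, the expected number of states with $|h(u)|\le\eta$ is $O(\sqrt N\,\eta\,2^{\alpha N})$.

*Proof:* For fixed $u$, the margins have variances $N-1$ and covariances $1$. They are therefore distributed as $\sqrt{N-2}\,Z_i+\xi$, with $Z_1,\ldots,Z_N,\xi$ independent standard Gaussians. Hence
$$p(t):=\Pr\{h(u)\ge t\}=\frac1{\sqrt{2\pi}}\int e^{F(\xi)}d\xi,\qquad F(\xi)=N\ln\Phi\left(\frac{\xi-t}{\sqrt{N-2}}\right)-\frac{\xi^2}2.$$
Since $-1\le(\ln\Phi)''\le0$, we have $-3\le F''\le-1$, so $p(t)=\Theta(e^{\max F})$. If $t=O(\sqrt N)$, the maximizer $\xi^*$ satisfies $(\xi^*)^2/2\le-F(0)=O(N)$. For $t=\gamma\sqrt N$, the substitution $\xi=x\sqrt N$ now gives $\max F=N(\alpha_\gamma-1)\ln2+O(1)$. This proves (a).

Shifting the variable of integration by $t$ and differentiating gives, for $|t|\le1$,
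$$|p'(t)|\le\frac1{\sqrt{2\pi}}\int|\xi|e^{F(\xi)}d\xi=O(\sqrt N)\,p(t).$$
Thus $p(t)=O(p(0))$ for $|t|\le N^{-1/2}$, and $p(-\eta)-p(\eta)=O(\sqrt N\eta\,p(0))$. This proves (b). ∎

We also need many firmly stable states that are nearly orthogonal. Given a nonempty set $B$ of $\pm1$ vectors of a common length, let $\langle\cdot\rangle$ denote the average over independent uniform $x,x'\in B$. Call $B$ *$L$-spread* if
$$B=-B\quad\text{and}\quad\bigl\langle\exp(|x\cdot x'|/\sqrt N)\bigr\rangle\le L.$$

*Lemma 2:* For every $\epsilon>0$ there are constants $\gamma>0$ and $L$ such that, with high probability, there is an $L$-spread set of at least $2^{(\alpha-\epsilon)N}$ states, all with $h(u)\ge\gamma\sqrt N$.

The proof is in the Appendix. The two lemmas and Markov's inequality show that, for every fixed $\epsilon>0$, with high probability
$$2^{(\alpha-\epsilon)N}\le|S(W)|\le2^{(\alpha+\epsilon)N}.\tag{2}$$

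## III. Barely Stable States

A stable state with a very small margin at neuron $i$ is lost under a very small change of $w_i$, provided that the change has the right direction. We must find such states for all directions at once.

As in the cavity method of spin glass theory, we remove a few neurons, in our case three. The firmly stable states of the remaining network are independent of the removed weights. We then select those states that send prescribed inputs to the three neurons. The next lemma shows that the centroid of the selected states is almost a linear function of these inputs, even when an input is prescribed with exponential accuracy.

*Lemma 3:* Fix $L$ and $\epsilon>0$, and put $n=N-3$. Let $B\subseteq\{-1,+1\}^n$ be a fixed $L$-spread set. Let $G$ be a $3\times n$ matrix of independent standard Gaussians, and put $\Lambda=\langle xx^T\rangle G^T/n$. Fix $z\in\mathbb R^3$ with $\|z\|\le10\kappa$, and a box $Q\subset\mathbb R^3$ whose points are all within $2/N$ of $z$. Suppose that $|B|\operatorname{vol}(Q)\ge2^{\epsilon N}$.

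Then, with probability at least $1-N^{-5}$, the set $\{x\in B:Gx\in Q\}$ has at least $N^{-2}|B|\operatorname{vol}(Q)$ elements, and its centroid is within $N^{-3/4}$ of $\Lambda z$.

*Proof:* Each $Z_x=Gx/\sqrt n$ is a standard Gaussian vector in $\mathbb R^3$. Let $p$ be the Gaussian measure of $Q/\sqrt n$, so that $p=\Theta(N^{-3/2}\operatorname{vol}(Q))$. Let $\chi$ be the indicator of $Q/\sqrt n$ divided by $p$, and put
$$a=\langle\chi(Z_x)\rangle,\qquad b=\langle\chi(Z_x)\,x\rangle.$$
The set in question has $ap|B|$ elements and centroid $b/a$.

Expand $\chi=\sum_m\chi_mP_m$ in the orthonormal Hermite polynomials of three variables, where $m$ is a multi-index of degree $|m|$. Then $\chi_0=1$ and $\sum_m\chi_m^2=1/p$. Each $\chi_m$ is a weighted average of $P_m$ over $Q/\sqrt n$. Cramér's inequality [2, 22.14.17] bounds every orthonormal Hermite polynomial of one variable $t$ by $1.09e^{t^2/4}$ in absolute value. Hence $\chi_m=O(1)$ uniformly in $m$.

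With $q=x\cdot x'/n$, we have
$$E\,P_m(Z_x)P_{m'}(Z_{x'})=\mathbf 1_{m=m'}\,q^{|m|},\qquad\langle|q|^k\rangle=O(N^{-k/2})\quad\text{for fixed }k.\tag{3}$$
The second relation holds because $B$ is $L$-spread.

Let $R\in\mathbb R^{n+1}$ be the contribution to $(a,b)$ of all degrees above 24. By (3),
$$E\|R\|^2=\Bigl\langle(1+nq)\sum_{|m|>24}\chi_m^2q^{|m|}\Bigr\rangle.$$
The pairs $x'=\pm x$ contribute at most $2(n+1)/(p|B|)$, which is exponentially small. For all other pairs $|q|\le1-2/n$, and the inner sum is
$$O\Bigl(\sum_{k>24}(k+1)^2|q|^k\Bigr)=O(N^3q^{24}).$$
Thus $E\|R\|^2=O(N^{-8})$, and $\|R\|\le1/N$ except with probability $O(N^{-6})$.

For $|m|\le24$, put $a_m=\langle P_m(Z_x)\rangle$ and $b_m=\langle P_m(Z_x)x\rangle$. Since $B=-B$, we have $a_m=0$ in odd degrees and $b_m=0$ in even degrees. Also,
$$Ea_m^2=\langle q^{|m|}\rangle,\qquad E\|b_m\|^2=n\langle q^{|m|+1}\rangle.$$
Gaussian hypercontractivity [11, Ch. 5] states that, for $r\ge2$, the $L^r$ norm of a polynomial of degree $d$ in independent Gaussians is at most $(r-1)^{d/2}$ times its $L^2$ norm. By Minkowski's inequality, the same holds for the Euclidean norm of a vector of such polynomials. Take $r=60$ and use (3) and Markov's inequality. Except with probability $O(N^{-6})$, in all degrees up to 24,
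$$|a_m|\le N^{-0.4}\ \ (|m|\ge1),\qquad\|b_m\|\le N^{0.1}\ \ (|m|=1),\qquad\|b_m\|\le N^{-0.4}\ \ (|m|\ge2).$$

It follows that $a=1+O(N^{-0.4})$, which gives the cardinality. The three coefficients $\chi_m$ of degree one are the coordinates of $z/\sqrt n$, up to $O(N^{-3/2})$. The corresponding $b_m$ are the columns of $\sqrt n\,\Lambda$. In the other odd degrees up to 24 we have $P_m(0)=0$, so $\chi_m=O(\kappa/\sqrt N)$. Therefore
$$b=\Lambda z+O(\kappa N^{-0.9}),\qquad\|\Lambda z\|=O(\kappa N^{-0.4}),$$
and $b/a=\Lambda z+O(\kappa N^{-0.8})$. ∎

Rescaling $w_i$ by a positive factor does not affect neuron $i$. The changes that matter form the space
$$V_i=\{v\in\mathbb R^N:v_i=0,\ v\cdot w_i=0\}.$$

*Lemma 4:* Fix $0<c<\alpha$ and $0<\epsilon<\alpha-c$, and put $\delta=2^{-cN}$. With high probability, for every $i$ and every unit vector $v\in V_i$, at least $2^{(\alpha-c-\epsilon)N}$ stable states satisfy
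$$h_i(u)\le\delta,\qquad u_i\,(v\cdot u)\le-1/N.\tag{4}$$

*Proof:* Let $J=(i,j,l)$ be an ordered triple of distinct neurons, and let $W^J$ be the network with these neurons deleted. Take $\gamma$ and $L$ from Lemma 2 for $\epsilon/2$. Call a set of states of $W^J$ *suitable* if it is $2L$-spread, it has at least $2^{(\alpha-\epsilon/2)N}$ elements, and all its margins in $W^J$ are at least $4\kappa$. If there is a suitable set, let $B_J$ be the first one in a fixed ordering. This choice depends only on $W^J$.

With high probability, $B_J$ exists for every $J$. To see this, assume (1) and delete the coordinates in $J$ from the set given by Lemma 2. Margins change by at most $3\kappa$, and inner products by at most 3. No two states merge: if $u,u'$ agree outside $J$ and differ at $r\in J$, then $h_r(u)+h_r(u')\le4\kappa<2\gamma\sqrt N$.

Let $G$ consist of the weights joining $i,j,l$ to the other neurons. For signs $s_j,s_l,\sigma$ and for $\tau\in\{1,2\}$, put
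$$z=(-w_{ij}s_j-w_{il}s_l,\ \ 3\tau\kappa s_j,\ \ 3\tau\kappa s_l),$$
$$Q=\{y\in\mathbb R^3:\ 0<\sigma(y_1-z_1)\le\delta,\ \ |y_2-z_2|\le1/N,\ \ |y_3-z_3|\le1/N\}.$$
These sixteen boxes have volume $4\delta/N^2$. Condition on $W^J$ and on the three weights within $J$. This fixes $B_J$ and the boxes, and leaves $G$ standard Gaussian. Lemma 3 applies whenever $B_J$ exists and the three weights are at most $\kappa$ in absolute value.

Take a union bound over at most $16N^3$ choices. With high probability, every set $\{x\in B_J:Gx\in Q\}$ has at least $N^22^{(\alpha-c-\epsilon)N}$ elements and has its centroid within $N^{-3/4}$ of $\Lambda_Jz$. The matrix $\Lambda_J$ is the same for all sixteen boxes of $J$. We assume this event and (1). The rest of the proof is deterministic.

Extend each $x\in B_J$ with $Gx\in Q$ to a full state by setting $(u_i,u_j,u_l)=(\sigma,s_j,s_l)$. The margins outside $J$ are at least $4\kappa-3\kappa>0$. Those at $j$ and $l$ are at least $3\kappa-1/N-2\kappa>0$. The margin at $i$ lies in $(0,\delta]$. So every such state is stable and meets the first condition in (4).

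Suppose the conclusion fails for some $i$ and $v$. Choose any $j,l$, and let $\tilde v$ be the restriction of $v$ to the coordinates outside $J$. In each box, a fraction less than $N^{-2}$ of the extended states satisfy (4). Since $|v\cdot u|\le\sqrt N$, the average of $u_i(v\cdot u)$ over these extended states is at least $-2/N$. The point $z$ does not depend on $\sigma$, so the two choices of $\sigma$ give
$$|\tilde v\cdot\Lambda_Jz+v_js_j+v_ls_l|\le2/N+N^{-3/4}\le2N^{-3/4}.$$

Take twice the expression inside the absolute value for $\tau=1$, and subtract the expression for $\tau=2$. The last two coordinates of $z$ cancel. With $\rho=\tilde v\cdot\Lambda_J(1,0,0)^T$, we obtain
$$|(v_j-\rho w_{ij})s_j+(v_l-\rho w_{il})s_l|\le6N^{-3/4}$$
for all signs $s_j,s_l$. Both parentheses are therefore at most $6N^{-3/4}$ in absolute value. Eliminating $\rho$ gives
$$|v_jw_{il}-v_lw_{ij}|\le12\kappa N^{-3/4}.$$
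This holds for every pair $j,l\ne i$. Since $v$ is a unit vector in $V_i$, Lagrange's identity yields
$$\frac N2\le\|w_i\|^2=\sum_{j<l}(v_jw_{il}-v_lw_{ij})^2\le72\kappa^2\sqrt N,$$
which is false for large $N$. ∎

## IV. Determination of the Weights

Suppose that we are shown some stable states of a network and asked to build a network in which they are stable. How much freedom do we have?

We say that a set $T\subseteq S(W)$ *fixes $W$ to within $\eta$* if every nonzero symmetric zero-diagonal matrix $W'$ with $T\subseteq S(W')$ satisfies
$$\max_{i,j}|\lambda w'_{ij}-w_{ij}|\le\eta\qquad\text{for some }\lambda>0.$$
The matrix $W'$ is arbitrary and may have other stable states as well.

*Lemma 5:* Fix $c>0$, put $\delta=2^{-cN}$, and assume (1). Suppose that $T\subseteq S(W)$ has the following properties.

(i) For every $i$ and every unit $v\in V_i$, some $u\in T$ has $h_i(u)\le\delta$ and $u_i(v\cdot u)\le-N^{-4}$.

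(ii) Some $u\in T$ has $h(u)\ge N^5\delta$.

Then $T$ fixes $W$ to within $N^8\delta$.

*Proof:* Write $w'_i=\lambda_iw_i+v$ with $v\in V_i$. If $v\ne0$, property (i) supplies a state with
$$0\le u_i(w'_i\cdot u)\le|\lambda_i|\delta-N^{-4}\|v\|.$$
So in all cases $\|v\|\le N^4\delta|\lambda_i|$. If $\lambda_i<0$, the state in (ii) has $u_i(w_i'\cdot u)\le|\lambda_i|\delta(N^{4.5}-N^5)<0$, which is impossible. Hence $\lambda_i\ge0$, and by (1),
$$w'_{ij}=\lambda_iw_{ij}\bigl(1+O(N^7\delta)\bigr).$$
Symmetry of $W$ and $W'$ gives $\lambda_i=\lambda_1(1+O(N^7\delta))$. Since $W'\ne0$, we have $\lambda_1>0$. Thus $w'_{ij}/\lambda_1=w_{ij}+O(\kappa N^7\delta)$. ∎

*Theorem 1:* Fix $0<\epsilon<\alpha$. With high probability, the Gaussian network $W$ has both of the following properties.

(a) Every symmetric zero-diagonal $W'$ with $\max_{i,j}|w'_{ij}-w_{ij}|\le2^{-(\alpha+\epsilon)N}$ has $S(W')=S(W)$.

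(b) Some set of at most $2N^2$ stable states fixes $W$ to within $2^{-(\alpha-\epsilon)N}$. In particular, $S(W)$ does so.

*Proof:* The change in (a) moves every margin by at most $\eta=N2^{-(\alpha+\epsilon)N}$. By Lemma 1(b), with high probability no state has $|h(u)|\le\eta$. This proves (a).

For (b), put $c=\alpha-\epsilon/2$ and $\delta=2^{-cN}$. We select states by an argument of the quantitative Steinitz type [5]. Fix $i$, and let $Y$ consist of the orthogonal projections onto $V_i$ of the vectors $u_iu$, where $u$ is stable and $h_i(u)\le\delta$. These projections have length at most $\sqrt N$. By Lemma 4, their convex hull contains the ball of radius $1/N$ about the origin of $V_i$.

Let $d=N-2=\dim V_i$, and choose $y_1,\ldots,y_d\in Y$ with the largest absolute determinant. By Cramer's rule, every point of $Y$ is a linear combination of them with coefficients in $[-1,1]$. Hence
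$$\sum_k|v\cdot y_k|\ge1/N\qquad\text{for every unit }v\in V_i.\tag{5}$$
The point $-N^{-5/2}\sum_ky_k$ has length at most $1/N$. By Carathéodory's theorem, it is a convex combination of at most $d+1$ points of $Y$. Retain these points together with $y_1,\ldots,y_d$.

Suppose that some unit $v\in V_i$ has $v\cdot y>-N^{-4}$ at every retained point. Then $\sum_kv\cdot y_k<N^{-3/2}$, and so
$$\sum_k|v\cdot y_k|<N^{-3/2}+2dN^{-4},$$
contrary to (5). Thus $2N-3$ states per neuron suffice for property (i) of Lemma 5. One more state, from Lemma 2, gives property (ii). Finally, $N^8\delta\le2^{-(\alpha-\epsilon)N}$. ∎

The states in Theorem 1(b) are specially chosen. If states are drawn at random, exponentially many are needed. To leading order, each doubling of the sample gives one more binary place of every weight.

*Theorem 2:* Fix $0<\epsilon<\beta\le\alpha$. Given the Gaussian network $W$, draw $\lceil2^{\beta N}\rceil$ states independently and uniformly from $S(W)$. With high probability, the sample fixes $W$ to within $2^{-(\beta-\epsilon)N}$, and all its states remain stable under every change of at most $2^{-(\beta+\epsilon)N}$ in each weight.

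*Proof:* Put $c=\beta-\epsilon/2$ and $\delta=2^{-cN}$. Apply Lemma 4 and (2) with $\epsilon/8$. For each $i$ and $v$, the states satisfying (4) form a fraction at least $2^{-(\beta-\epsilon/4)N}$ of $S(W)$. The sample misses them with probability at most $\exp(-2^{\epsilon N/4})$. There are at most $2^{N^2}$ threshold functions of $N$ variables [1, Appendix], so (4) defines at most $N2^{N^2}$ different sets. A union bound gives property (i) of Lemma 5.

By Lemma 1(b) and (2), with high probability only an exponentially small fraction of $S(W)$ has $h(u)<N^5\delta$. The first sampled state therefore gives property (ii) with high probability, and the first assertion follows.

By the same two estimates, with high probability the fraction of $S(W)$ with $h(u)\le N2^{-(\beta+\epsilon)N}$ is at most $2^{-(\beta+\epsilon/4)N}$. The sample avoids these states with high probability, which proves the second assertion. ∎

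## V. Information Content

We now regard the whole set of stable states as a single message. For $A\subseteq\{-1,+1\}^N$, let $\pi(A)=\Pr\{S(W)=A\}$. The information content of the stable states is the entropy
$$H_N=-\sum_A\pi(A)\log\pi(A).$$
Theorem 1 describes the region of weight space that produces a typical message. It remains to measure that region.

*Theorem 3:* For the network with zero thresholds and independent standard Gaussian symmetric weights,
$$H_N=\left(\frac\alpha2+o(1)\right)N^3\ \text{b}.$$
Moreover, $-N^{-3}\log\pi(S(W))$ tends to $\alpha/2$ in probability.

*Proof:* Fix $0<\epsilon<\alpha$, and let $W$ satisfy (1) and the conclusions of Theorem 1. View matrices as points of $\mathbb R^D$. By part (a), a cube of half-side $2^{-(\alpha+\epsilon)N}$ about $W$ produces the same message. Hence
$$\pi(S(W))\ge\left(2^{-(\alpha+\epsilon)N}\varphi(\kappa+1)\right)^D.$$

Put $\eta=2^{-(\alpha-\epsilon)N}$. By part (b), every nonzero matrix producing this message has a positive multiple within distance $N\eta$ of $W$. By (1), the length of $W$ is at least $N/2$. The directions of these matrices therefore lie in a spherical cap of angular radius $\theta<\pi/2$ with $\sin\theta\le2\eta$. Such a cap has normalized measure at most $(\sin\theta)^{D-1}$, and a Gaussian vector has a uniform direction. Hence
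$$\pi(S(W))\le(2\eta)^{D-1}.$$
Since $D\sim N^2/2$ and $\epsilon$ is arbitrary, the two bounds prove convergence in probability.

The message takes at most $2^{N^3}$ values [1]. So $X=-\log\pi(S(W))$ satisfies $\Pr\{X>N^3+t\}\le2^{-t}$ for $t\ge0$. The variables $X/N^3$ are therefore uniformly integrable, and $H_N/N^3=EX/N^3\to\alpha/2$. ∎

The theorem can be restated in the counting language of [1]. For any fixed $0<p<1$, the least number of stable-state sets that together account for probability at least $p$ is $2^{(\alpha/2+o(1))N^3}$. The number of cases needed to cover one percent of the networks thus has the same leading exponent as the number needed to cover 99 percent.

The order $N^2$ in Theorem 1(b) cannot be reduced. The matrices satisfying (1) that a given set $T$ fixes to within $2^{-cN}$ all lie in the cone over one cap as above. Their probability is at most $2^{-(c/2-o(1))N^3}$. There are at most $2^{KN}$ nonempty sets of at most $K$ states. For fixed $c,\epsilon>0$, a union bound shows that with high probability at least $(c/2-\epsilon)N^2$ states are needed.

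Symmetry of the weights is essential. If all $N(N-1)$ directed weights are independent standard Gaussians, each state is stable with probability $2^{-N}$. Adding the entropies of the $2^N$ stability indicators bounds the information content by $N+2$ b.

## VI. Conclusion

For Gaussian symmetric weights and zero thresholds, the stable states of a Hopfield network carry about $0.1437N^3$ b. This is the same order as the capacity of the full transition scheme, although at most $N^2$ b can be prescribed in the form of arbitrary stable vectors. A single constant $\alpha$ governs the number of stable states, the precision to which they fix the weights, and their entropy.

## Appendix
## Enumeration of Firmly Stable States

We prove Lemma 2. The plan is that of Minzer, Sah, and Sawhney [15] for friendly bisections of random graphs: a second moment accurate to a constant factor, followed by an inequality of Talagrand that exploits permutation symmetry. Variational inequalities of the kind below are checked numerically in [15], near the largest possible margin, and in the related work of Dandi, Gamarnik, and Zdeborová [8]. We need only small margins, where a direct proof is possible.

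We use three standard facts. Marginals of log-concave functions are log-concave. A log-concave density on the line with standard deviation $\sigma$ has maximum at most $1/\sigma$ (for both, see [14, Sec. 5]). Every density with standard deviation $\sigma$ has supremum at least $1/(\sigma\sqrt{12})$, the uniform density being extremal.

### A. An Inequality

Let $\Phi_2(x;q)$ be the probability that two standard Gaussians with correlation $q\in(-1,1)$ are both at most $x$. Define
$$f_\gamma(x,q)=\frac{1+q}2\ln\Phi_2(x-\gamma;q)-\frac{x^2}2,\qquad g_\gamma(q)=\max_xf_\gamma(x,q),$$
$$I(q)=\frac{1+q}2\ln(1+q)+\frac{1-q}2\ln(1-q),$$
$$\Psi_\gamma(q)=g_\gamma(q)+g_\gamma(-q)-2g_\gamma(0)-I(q).$$
Then $g_\gamma(0)=(\alpha_\gamma-1)\ln2$. By log-concavity, $\partial_x^2f_\gamma\le-1$. We claim that
$$\Psi_0(q)\le-q^2/150.\tag{6}$$

The maximizer $x_0$ of $f_0(x,0)$ solves $\varphi(x_0)=x_0\Phi(x_0)$. It lies between $0.5$ and $0.51$, because
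$$\varphi(0.5)>0.352>0.5\,\Phi(0.5),\qquad\varphi(0.51)<0.351<0.51\,\Phi(0.51).$$
The Hermite expansion of the indicator of $(-\infty,x_0]$ gives
$$R(q):=\frac{\Phi_2(x_0;q)}{\Phi(x_0)^2}=1+\sum_{k\ge1}c_kq^k,\qquad c_k\ge0,\quad c_1=x_0^2,\quad c_2=\frac{x_0^4}2.$$
Put $s=\sum_kc_k=1/\Phi(x_0)-1$. Since $\Phi(0.5)>0.6914$,
$$0.25<c_1<0.2601,\qquad c_2<0.0339,\qquad s<0.447.\tag{7}$$
Using $\ln R\le R-1$, we find
$$f_0(x_0,q)+f_0(x_0,-q)-2g_0(0)\le(c_1+c_2)q^2+(s-c_1-c_2)q^4.\tag{8}$$

Next put $t=\sqrt{(1-q)/(1+q)}$. Since $\partial_x\Phi_2(x;q)=2\varphi(x)\Phi(xt)$,
$$\partial_xf_0(x_0,q)=x_0\left(\frac{U}{R}-1\right),\qquad U=(1+q)\frac{\Phi(x_0t)}{\Phi(x_0)}.$$
The function $\Phi$ is concave on $[0,\infty)$, and its tangent at $x_0$ gives
$$U\le(1+q)(1-c_1)+c_1\sqrt{1-q^2}\le1+(1-c_1)q.$$

If $q<0$, then $t>1$, and $R\le1$ because $\Phi_2$ increases with $q$. As $s<1-c_1$,
$$1+q\le U\le1+sq\le R\le1.$$
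Hence $|U/R-1|\le|q|$.

If $q>0$, the chord of $\Phi$ between $0$ and $x_0$ gives
$$U\ge(1+q)\left(1-\frac{(1-t)(1-s)}2\right)\ge1+sq\ge R,$$
where we used $(1+q)(1-t)\le2q$. Also $R\ge1+c_1q$, so $0\le U/R-1\le(1-2c_1)q\le q/2$.

Strong concavity gives $g_0(q)\le f_0(x_0,q)+\frac12(\partial_xf_0(x_0,q))^2$. Passing from $f_0(x_0,\pm q)$ to $g_0(\pm q)$ therefore adds at most $\frac58c_1q^2$ to (8). By (7), the resulting coefficient of $q^2$ is below $0.46$, and the two coefficients sum to less than $0.61$. Thus
$$g_0(q)+g_0(-q)-2g_0(0)\le0.46q^2+0.15q^4.$$
The power series of $I$ gives $I(q)\ge q^2/2+q^4/12+q^6/30$. Therefore
$$-\Psi_0(q)\ge q^2\left(\frac1{150}+\frac{(1-q^2)^2}{30}\right),$$
which proves (6).

By the implicit function theorem, $\Psi_\gamma(q)$ is smooth in $(\gamma,q)$. It is even in $q$ and vanishes at $q=0$, so $\Psi_\gamma(q)/q^2$ extends to a jointly continuous function. We may therefore fix $\gamma>0$ so small that
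$$\alpha_\gamma>\max(\alpha-\epsilon,\,0.25),\qquad\Psi_\gamma(q)\le-q^2/200\quad\text{for }|q|\le0.98.\tag{9}$$

### B. The Second Moment

Let $B_0=\{u:h(u)\ge\gamma\sqrt N\}$ and $\mu=E|B_0|$. By Lemma 1, $\mu=\Theta(2^Ne^{Ng_\gamma(0)})$. We show that, uniformly for $q=u\cdot u'/N$ with $|q|\le0.98$,
$$\Pr\{u,u'\in B_0\}=O\left(e^{N(g_\gamma(q)+g_\gamma(-q))}\right).\tag{10}$$

By sign symmetry, take $u=(1,\ldots,1)$. Let $A$ and $A'$ be the sets where $u'$ agrees and disagrees with $u$. Their sizes are $k=N(1+q)/2$ and $l=N-k$. Let $X_i$ be the sum of the weights from $i$ to its own set, and $Y_i$ the sum to the other set. The two margins at $i$ are $X_i\pm Y_i$, so we require $X_i\ge\gamma\sqrt N+|Y_i|$.

The families $(X_i)_{i\in A}$, $(X_i)_{i\in A'}$, and $(Y_i)$ are independent. As in Lemma 1, represent $X_i$ as $\sqrt{k-2}\,Z_i+\xi$ on $A$ and as $\sqrt{l-2}\,Z_i+\xi'$ on $A'$. Let $\tilde Y_i$ be $Y_i$ normalized to variance one. Given $\xi$ and $\xi'$, the required probability is $E\prod_i\psi_i(\tilde Y_i)$, where
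$$\psi_i(y)=\Phi\left(\frac{\xi-\gamma\sqrt N-\sqrt l\,|y|}{\sqrt{k-2}}\right)\qquad(i\in A).$$
For $i\in A'$, exchange $k$ and $l$ and replace $\xi$ by $\xi'$. Each $\psi_i$ is even and log-concave.

Define the orthonormal vectors $\nu_\pm=(\mathbf 1_A/\sqrt k\pm\mathbf 1_{A'}/\sqrt l)/\sqrt2$. The covariance of $\tilde Y$ is $\mathrm{Id}-\nu_-\nu_-^T+\nu_+\nu_+^T$. Thus $\tilde Y$ is distributed as $Y^\circ+\zeta\nu_+$, where $Y^\circ$ is standard Gaussian on $\nu_-^\perp$ and $\zeta$ is an independent standard Gaussian. The conditional expectation of $\prod_i\psi_i(\tilde Y_i)$ given $\zeta$ is even and log-concave in $\zeta$, so it is largest at zero. Consequently,
$$E\prod_i\psi_i(\tilde Y_i)\le E\prod_i\psi_i(Y_i^\circ)=\frac{\omega(0)}{\varphi(0)}\prod_i\bar\psi_i,\qquad\bar\psi_i=\int\psi_i\varphi.$$
Here $\omega$ is the density of $\nu_-\cdot Y^*$, where the $Y_i^*$ are independent with densities $\psi_i\varphi/\bar\psi_i$.

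Put $r=1+|\xi|/\sqrt N$, and let $i\in A$. Since $0\le(\ln\Phi)'(y)\le1+|y|$ and $k\ge N/100$, the logarithm of the density of $Y_i^*$ has slope $O(r)$ on $[-1,1]$. The maximum of this density, attained at zero, is therefore $O(r)$. Hence $\operatorname{Var}Y_i^*=\Omega(r^{-2})$. The density $\omega$ is log-concave with variance at least $\frac12\operatorname{Var}Y_i^*$, so $\omega(0)=O(r)$.

For $i\in A$,
$$\bar\psi_i=\Phi_2\left(\frac{\xi-\gamma\sqrt N}{\sqrt{N-2}};\ \frac{k-l-2}{N-2}\right).$$
The function $k\ln\bar\psi_i-\xi^2/2$ has second derivative at most $-1$. As in Lemma 1, its maximizer is $O(\sqrt N)$. The correlation displayed above is $q+O(1/N)$, so its maximum is $Ng_\gamma(q)+O(1)$. It follows that $E[r\bar\psi_i^{\,k}]=O(e^{Ng_\gamma(q)})$. The integral over $\xi'$ is likewise $O(e^{Ng_\gamma(-q)})$. This proves (10).

Now let
$$Z=\sum_{u,u'\in B_0}\exp\left(\frac{(u\cdot u')^2}{400N}\right).$$
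For $|q|\le0.98$, Stirling's formula gives $O(4^NN^{-1/2}e^{-NI(q)})$ pairs with overlap $q$. By (9) and (10), these pairs contribute to $EZ$ at most
$$O(\mu^2)\sum_qN^{-1/2}e^{-Nq^2/400}=O(\mu^2),$$
since the values of $q$ are spaced $2/N$ apart. For each $u$, at most $2\cdot2^{0.081N}$ states $u'$ have $|q|>0.98$. These pairs contribute at most $\mu2^{0.09N}=o(\mu^2)$. Hence $E|B_0|^2\le EZ\le C\mu^2$ for a constant $C$.

The Paley–Zygmund inequality gives $\Pr\{|B_0|\ge\mu/2\}\ge1/(4C)$. Markov's inequality gives $\Pr\{Z>8C^2\mu^2\}\le1/(8C)$. Also $B_0=-B_0$, and $y\le100+y^2/400$ for every real $y$. Therefore, with probability at least $1/(8C)$, the set $B_0$ has at least $2^{(\alpha-\epsilon)N}$ elements and is $L$-spread with $L=32e^{100}C^2$.

### C. From Positive to High Probability

Define
$$M(W)=\max_B\ \min_{u\in B}\ h(u)/\sqrt N,$$
where $B$ ranges over all $L$-spread sets of at least $2^{(\alpha-\epsilon)N}$ states. This collection does not depend on $W$ and is invariant under permutations of the neurons. We have shown that $\Pr\{M\ge\gamma\}\ge1/(8C)$.

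Talagrand's $L^1$–$L^2$ inequality in Gaussian form [7, Theorem 5.1] states that a Lipschitz function of independent standard Gaussians satisfies
$$\operatorname{Var}M\le C'\sum_e\frac{\|\partial_eM\|_{L^2}^2}{1+\ln\left(\|\partial_eM\|_{L^2}/\|\partial_eM\|_{L^1}\right)},$$
where $e$ ranges over the variables and $C'$ is absolute.

Our $M$ is Lipschitz, and near almost every point it equals one of the linear forms $h_i(u)/\sqrt N$. Exactly $N-1$ of its $D$ partial derivatives are then nonzero, and each is $\pm N^{-1/2}$. By permutation symmetry, a given derivative is nonzero with probability $2/N$. Every numerator above is thus $2/N^2$, and every ratio of norms is $\sqrt{N/2}$. Hence $\operatorname{Var}M=O(1/\ln N)$.

Chebyshev's inequality first gives $EM\ge\gamma-o(1)$, and then $M\ge\gamma/2$ with high probability. This is Lemma 2, with $\gamma/2$ in place of $\gamma$. ∎

## References

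[1] Y. S. Abu-Mostafa and J.-M. St. Jacques, "Information capacity of the Hopfield model," *IEEE Trans. Inform. Theory*, vol. IT-31, pp. 461–464, 1985.

[2] M. Abramowitz and I. A. Stegun, Eds., *Handbook of Mathematical Functions*. Washington, DC: National Bureau of Standards, 1964.

[3] L. Addario-Berry, L. Devroye, G. Lugosi, and R. I. Oliveira, "Local optima of the Sherrington-Kirkpatrick Hamiltonian," arXiv:1712.07775, 2017.

[4] P. Baldi and R. Vershynin, "On neuronal capacity," in *Advances in Neural Information Processing Systems 31*, 2018, pp. 7729–7738.

[5] I. Bárány, M. Katchalski, and J. Pach, "Quantitative Helly-type theorems," *Proc. Amer. Math. Soc.*, vol. 86, pp. 109–114, 1982.

[6] A. J. Bray and M. A. Moore, "Metastable states in spin glasses," *J. Phys. C*, vol. 13, pp. L469–L476, 1980.

[7] S. Chatterjee, *Superconcentration and Related Topics*. Cham: Springer, 2014.

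[8] Y. Dandi, D. Gamarnik, and L. Zdeborová, "Maximally-stable local optima in random graphs and spin glasses: Phase transitions and universality," arXiv:2305.03591, 2023.

[9] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities," *Proc. Nat. Acad. Sci. USA*, vol. 79, pp. 2554–2558, 1982.

[10] L. Jacques, J. N. Laska, P. T. Boufounos, and R. G. Baraniuk, "Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors," *IEEE Trans. Inform. Theory*, vol. 59, pp. 2082–2102, 2013.

[11] S. Janson, *Gaussian Hilbert Spaces*. Cambridge: Cambridge Univ. Press, 1997.

[12] I. Kanter and R. Gotesdyner, "Do classical spin systems with the same metastable states have identical Hamiltonians?" *Phys. Rev. Lett.*, vol. 72, p. 2678, 1994.

[13] S. M. Kuva, O. Kinouchi, and N. Caticha, "Learning a spin glass: Determining Hamiltonians from metastable states," arXiv:cond-mat/9712177, 1997.

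[14] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms*, vol. 30, pp. 307–358, 2007.

[15] D. Minzer, A. Sah, and M. Sawhney, "On perfectly friendly bisections of random graphs," arXiv:2305.03543, 2023.

[16] F. Tanaka and S. F. Edwards, "Analytic theory of the ground state properties of a spin glass: I. Ising spin glass," *J. Phys. F: Metal Phys.*, vol. 10, pp. 2769–2778, 1980.
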